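# Dynamic Programming Bounds for the Canonical Duals of Weighted Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gabow showed that the dual variables for weighted matching on a critical graph are given by weights of near-perfect matchings and 2-unifactors. We ask whether these weights obey recurrences like that of Bellman and Ford, i.e., whether they have small $(\min,+)$ circuits. We take the complete graph on $2n+1$ vertices, with nonnegative edge costs and a fixed near-perfect matching of cost 0. A $y$ dual is then the cost of one shortest augmenting path. In this setting the best unifactor has a circuit of size $O(n^3)$. In contrast, a circuit that approximates a single $y$ dual within a factor $r$ needs size at least $2^{\varepsilon n}/(6rn^2)$, where $\varepsilon=2^{-7\sqrt{\log r}-64}$. A construction shows that $\sqrt{\log r}$ is the right order in this exponent. Thus every constant factor costs size $2^{\Theta(n)}$, and the best factor achievable in polynomial size is $n^{\Theta(\log n)}$. The last statement also holds for the $z$ dual of the outermost blossom.

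## 1 Introduction

The dual variables for weighted matching have a combinatorial meaning. Gabow [4] proved that in a critical graph one can take $y(v)=-w(M_v)$, where $M_v$ is a maximum weight perfect matching of $G-v$. The $z$ duals then come from a sequence of 2-unifactors, i.e., perfect 2-matchings with a single odd cycle. He asked whether this interpretation has algorithmic uses, and whether the first unifactor of the sequence can be found faster than by a blossom algorithm. Cygan, Gabow and Sankowski [1] answered the first question with algebraic algorithms. This paper studies both questions for dynamic programming.

The bipartite case suggests what to hope for. Once one optimum matching is known, the bipartite duals are shortest path distances, and the Bellman–Ford recurrence computes them using only $\min$ and $+$. A recurrence of this kind is a $(\min,+)$ circuit. We determine how well such circuits can do on general graphs.

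We give the circuit a head start. The graph is complete on $2n+1$ vertices, and a fixed near-perfect matching has weight 0. Every other edge $e$ has weight $-c(e)\le 0$, and the costs $c(e)$ are the inputs. So one optimum matching is known in advance, and $y(t)$ is the cost of a single shortest augmenting path.

The first unifactor is then easy: its cost has a circuit of size $O(n^3)$. The duals are not. Let $S(n,r)$ be the least size of a $(\min,+)$ circuit that approximates $y(t)$, for one matched vertex $t$, within a factor $r\ge1$. Our main result is

$$
\frac{n}{2^{\,7\sqrt{\log r}+64}}-\log(6rn^2)\;\le\;\log S(n,r)\;\le\;O\!\left(\frac{n}{2^{\,\frac12\sqrt{\log r}}}+\log n\right).
$$

So exact computation, or any constant factor, takes size $2^{\Theta(n)}$. Polynomial size achieves the factor $n^{O(\log n)}$. For any fixed $\gamma>0$, size $2^{n^{1-\gamma}}$ still leaves a factor $n^{\Omega(\log n)}$. The same two quasipolynomial bounds hold for the last unifactor of the sequence, which gives the $z$ dual of the outermost blossom. Within this model and setting, then, the first unifactor is provably cheaper than the duals. Our bounds say nothing about algorithms that subtract or branch, such as Edmonds' [3].

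The closest earlier work concerns $(\min,+)$ circuits for other problems. Jerrum and Snir [9] proved that computing an optimum perfect matching from scratch takes exponential size, even on bipartite graphs. That does not address a single augmentation, which is easy on bipartite graphs. Other lower bounds for exact computation include [12, 15]. Jukna and Seiwert [13] gave the first bounds for approximation. For minimization they use the monotone Boolean complexity of the feasibility problem. This cannot help here, since our feasibility problem has monotone circuits of polynomial size (Corollary 4.9). Approximation is related to the degree of monotone circuits. Jukna [11] separates read-1 from read-2 circuits, and limitations of polynomial degree are known for other functions [6, 10]. We know of no published superpolynomial bound on $(\min,+)$ circuits for shortest augmenting paths, even for $r=1$.

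Several ingredients are borrowed. Parse trees are cut into pieces as in the depth reduction of Valiant et al. [20]. Hiding a collision among random elements comes from Razborov's analysis of set disjointness [18]. Repeatedly halving a path, and using unbiased coordinates of a dense set, come from the depth bounds of Karchmer and Wigderson [14] and Raz and McKenzie [17]. The upper bound combines Savitch's midpoint recursion [19] with the Held–Karp recurrence [7].

Section 2 treats the first unifactor. Sections 3 and 4 prove the upper and lower bounds respectively. Section 5 lists some open questions.

The rest of this section fixes notation. Logarithms are base 2, and $n\ge2$. The graph $G$ is complete on $V=U\cup\{s\}$, where $U$ consists of $n$ disjoint *pairs* $\{v,\bar v\}$. The vertices of a pair are *mates*. $M$ is the matching formed by the pairs, and $E$ is the set of all other edges. Each $e\in E$ has a cost $c(e)\ge0$. Edges of $M$ have cost 0, and $w=-c$. A *$v$-matching* is a perfect matching of $G-v$. We fix a vertex $t\in U$.

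A *route* is a sequence of vertices $v_0,v_1,\dots,v_j$, no two equal or mates, with $v_1,\dots,v_j\in U$. Its *edges* are $v_{i-1}\bar v_i\in E$, $1\le i\le j$, and its cost is their total cost. A *route to $v$* has $v_0=s$ and $v_j=v$. It is just an even alternating path from $s$ to $v$. Taking symmetric differences with $M$ shows that for $H\subseteq E$, the set $H\cup M$ contains a $v$-matching iff $H$ contains a route to $v$.

A *circuit* is an acyclic network with one output. Its inputs are variables $c(e)$, $e\in E$, or real constants. Each gate computes the minimum or the sum of two operands. Its *size* is the number of nodes. A circuit $\Phi$ *approximates $f$ within $r$* if $f(c)\le\Phi(c)\le rf(c)$ for all nonnegative $c$.

## 2 The first unifactor

This section recalls the canonical duals and shows that Bellman–Ford computes the cost of the first unifactor.

### 2.1 Review of the canonical duals

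The graph $G$ is critical, and $M$ is a maximum $s$-matching. Since costs are nonnegative, the dual $y(v)=-w(M_v)$ is the least cost of a route to $v$. For any edge $uv$ of $G$ define

$$\kappa(uv)=y(u)+y(v)+c(uv).$$

This is $-\zeta(uv)$ in the notation of [4]. It is the least cost of a 2-unifactor whose odd cycle contains $uv$ [4, Corollary 5.5(i)].

The construction of [4, Section 4.2] repeatedly contracts an odd cycle whose edges all have the smallest value of $\kappa$ among the remaining nonloop edges. Contraction preserves $\kappa$, and the process ends with one vertex. Let $\kappa_{\rm first}$ and $\kappa_{\rm last}$ be the values on the first and last cycles. Thus $\kappa_{\rm first}=\min\kappa$ is the cost of the maximum weight unifactor, and $z(V)=-\kappa_{\rm last}$. The description of the process shows

$$\kappa_{\rm last}=\min\{\theta:\text{the edges with }\kappa\le\theta\text{ connect }V\}.\tag{1}$$

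### 2.2 A small circuit

We use the standard skew-symmetric digraph of a matching [5]. It has an arc $u\to v$ of length $c(u\bar v)$ whenever $v\in U$ and $u\notin\{v,\bar v\}$. Let $d(v)$ be the distance from $s$ to $v$. Routes are the directed paths that do not contain two mates, so $d\le y$. If only the edges of a bipartite graph are allowed then no directed path contains two mates, and $d=y$. The next theorem expresses the familiar fact that a blossom search behaves like a shortest path search until its first blossom forms.

**Theorem 2.1** *$\kappa_{\rm first}=\min_{v\in U}\,(d(v)+d(\bar v))$. Hence $\kappa_{\rm first}$ is computed exactly by a circuit of size $O(n^3)$.*

**Proof:** Let $\theta$ be the right-hand side. Take any edge $uv$ with $v\ne s$. If $u=\bar v$ then clearly $\kappa(uv)\ge\theta$. Otherwise the arc $u\to\bar v$ gives $d(\bar v)\le y(u)+c(uv)$, and again $\kappa(uv)\ge\theta$.

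For the opposite inequality, continuity lets us assume that $c$ is positive on $E$. For $u\in U$ the arcs $u\to v$ and $\bar v\to\bar u$ have equal length. So a path from $x\in U$ to $x'$ has a mirror image of the same length from $\bar x'$ to $\bar x$. Among the pairs achieving $\theta$, choose $\{v,\bar v\}$ to minimize $\max\{d(v),d(\bar v)\}$. Take shortest paths from $s$ to $v$ and to $\bar v$.

Suppose one of them, say the path to $v$, contains a vertex $x$ followed later by $\bar x\ne v$. Let $\Delta>0$ be the length of its part from $\bar x$ to $v$. Then $d(\bar x)=d(v)-\Delta$, and the mirror image gives $d(x)\le d(\bar v)+\Delta$. So $\{x,\bar x\}$ achieves $\theta$, and $d(x)<d(\bar x)<d(v)$. This contradicts our choice. Hence each of the two paths becomes a route when its last vertex is dropped.

If both paths are routes then $\kappa(v\bar v)=\theta$. Otherwise say the path to $v$ contains $\bar v$, and let $u\to v$ be its last arc. Its initial parts give $y(u)=d(u)$ and $y(\bar v)=d(\bar v)$. So $\kappa(u\bar v)=d(v)+d(\bar v)=\theta$.

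The Bellman–Ford circuit computes all values of $d$ in size $O(n^3)$. □

## 3 Approximating the $y$ duals

This section proves the upper bound. A circuit cannot remember the whole of a partial route. Our circuit keeps track of blossom bases instead, and pays for this by counting edges many times. The following lemma is all we need about bases.

**Lemma 3.1** *Suppose $H\subseteq E$ contains no route to $t$. There is a function $b:V\to V\cup\{\bot\}$ with $b(s)=s$ and $b(t)=\bot$, such that for all $u\in V$ and $v\in U$,*

$$u\bar v\in H\ \text{ and }\ b(u)\notin\{\bot,\bar v\}\quad\Longrightarrow\quad b(v)\in\{b(u),v\}.$$

**Proof:** $M$ is a maximum cardinality matching of the graph $(V,H\cup M)$. Let $O$ be the set of vertices missed by some maximum cardinality matching, so $s\in O$ and $t\notin O$. The Gallai–Edmonds theorem [2, 16] gives two facts. First, each component of the subgraph induced by $O$ has exactly one vertex that $M$ does not match within the component. Call it the base. Second, $M$ matches into $O$ every vertex outside $O$ that has a neighbor in $O$.

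Let $b(u)$ be the base of the component of $u$ if $u\in O$, and $\bot$ otherwise. Consider an edge $u\bar v$ as in the lemma. If $\bar v\in O$ then $\bar v$ is a nonbase vertex of the component of $u$, so $b(v)=b(u)$. If $\bar v\notin O$ then $v\in O$ and $v$ is a base, so $b(v)=v$. □

Fix an integer $h$ with $0\le h\le\lceil\log n\rceil$, and let $k=\lceil n/2^h\rceil$. Partition $V\cup\{\bot\}$ into $q=\lceil(2n+2)/k\rceil\le2^{h+2}$ *groups* of at most $k$ elements. A *small set* is a subset of a group. We define quantities $F_i(u,X;v,Y)$ for $0\le i\le h$, vertices $u,v$ and small sets $X,Y$.

$F_0(u,X;v,Y)$ is the least cost of a route $u=v_0,\dots,v_j=v$ with $0\le j\le k$ and

$$X\cap\{\bot,\bar v_1,\dots,\bar v_j\}=\emptyset,\qquad Y\cap(X\cup\{v_1,\dots,v_j\})=\emptyset.\tag{2}$$

It is $\infty$ if there is no such route. Further,

$$F_{i+1}(u,X;v,Y)=\min_{x\in V}\ \sum_{\text{groups }\Gamma}\ \min_{A\subseteq\Gamma}\ \bigl(F_i(u,X;x,A)+F_i(x,\Gamma-A;v,Y)\bigr).\tag{3}$$

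The output is $\Phi=F_h(s,\{s\};t,\{\bot\})$. Whether a quantity is infinite does not depend on $c$, so the infinite ones are simplified away.

**Theorem 3.2** *$\Phi$ approximates $y(t)$ within $2^{h(h+2)}$. It has a circuit of size $n^{O(1)}(22n/k)^k$.*

**Proof:** By distributivity each $F_i(u,X;v,Y)$ is a minimum of *terms*, where a term is the cost of a multiset of edges.

**Claim 1** *The edges of any term of $\Phi$ contain a route to $t$. Hence $\Phi\ge y(t)$.*

Let $H$ contain no route to $t$, and take $b$ from Lemma 3.1. We show by induction on $i$ that if $b(u)\in X$ and $b(v)\in Y$, then every term of $F_i(u,X;v,Y)$ has an edge outside $H$. This applies to $\Phi$ and gives the claim.

For $i=0$, suppose a route in $H$ satisfies (2). We have $b(v_a)\in X\cup\{v_1,\dots,v_a\}$ for $a=0$. If this holds for some $a<j$ then $b(v_a)\notin\{\bot,\bar v_{a+1}\}$, so Lemma 3.1 gives it for $a+1$. Taking $a=j$, (2) shows $b(v)\notin Y$, a contradiction.

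For the inductive step, a term of (3) chooses $x$, and chooses $A$ for the group $\Gamma$ containing $b(x)$. If $b(x)\in A$ apply induction to the first summand. Otherwise apply it to the second. ♢

**Claim 2** *$\Phi\le q^h\,y(t)$.*

Let $v_0,\dots,v_\ell$ be a cheapest route to $t$, so $\ell\le n\le2^hk$. Write $P_a=\{v_0,\dots,v_a\}$, and let $c(a,a')$ be the cost of the part from $v_a$ to $v_{a'}$. We show that

$$F_i(v_a,X;v_{a'},Y)\le q^i\,c(a,a')$$

whenever $0\le a'-a\le2^ik$, $X\subseteq P_a$ and $Y\cap P_{a'}=\emptyset$. For $i=0$ the part from $v_a$ to $v_{a'}$ satisfies (2). For the inductive step let $a''=\lfloor(a+a')/2\rfloor$, and in (3) choose $x=v_{a''}$ and $A=\Gamma-P_{a''}$. Each of the $q$ groups then contributes at most $q^ic(a,a')$. ♢

It remains to bound the size. There are at most $(2en/k)^k$ sets $\Sigma\subseteq U$ with $|\Sigma|\le k$. For each $\Sigma$, $u$ and $v$, the Held–Karp recurrence computes the least cost of a route from $u$ to $v$ with $\{v_1,\dots,v_j\}=\Sigma$. Condition (2) depends only on $\Sigma,X,Y$, so each $F_0$ is a minimum of some of these values. There are at most $q2^k$ small sets. So level 0 takes $n^{O(1)}4^k(2en/k)^k$ gates, and the other levels take $n^{O(1)}8^k$. □

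**Corollary 3.3** *$\log S(n,r)=O\bigl(n2^{-\frac12\sqrt{\log r}}+\log n\bigr)$ for all $r\ge1$. Polynomial size achieves a factor $n^{\log n+O(1)}$.*

**Proof:** The choice $h=\lceil\log n\rceil$ has $k=1$ and gives the second assertion. For the first let $h=\max\{0,\lfloor\sqrt{\log r}\rfloor-1\}$, so $2^{h(h+2)}\le r$. If $h\ge\lceil\log n\rceil$ use the polynomial circuit. Otherwise $k\le2n/2^h$, and $k\log(22n/k)\le2n(h+5)/2^h=O(n2^{-h/2})$. □

## 4 The lower bound

This section shows that the tradeoff of Section 3 has the right form. We take the circuit's computation on a random route and cut it into fragments. If the circuit is small, the fragments can be replaced to give a computation on a graph that has no route to $t$.

### 4.1 Parse trees

Fix a circuit of size $S$. A *fragment* is a rooted tree whose nodes are labelled by nodes of the circuit. A node labelled by a sum gate has two children, labelled by the two operands. A node labelled by a minimum gate has one child, labelled by one of the operands. A node labelled by an input is a leaf. As an exception, one leaf may be designated the *hole*, and it can have any label.

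The *variable leaves* of a fragment $F$ are the leaves, other than the hole, that are labelled by variables. Their number is the *size* $|F|$, and their labels give the *edges* of $F$. A *parse tree* is a fragment with no hole whose root is labelled by the output. The value of the circuit is the minimum, over all parse trees, of the sum of the leaf values.

Call the circuit *$r$-faithful* if it has these two properties:

(P1) The edges of every parse tree contain a route to $t$.

(P2) For every route to $t$, some parse tree of size at most $rn$ has all its edges in that route.

**Lemma 4.1** *A circuit $\Phi$ that approximates $y(t)$ within $r$ is $r$-faithful.*

**Proof:** For (P1) give cost 0 to the edges of the parse tree and cost $\Delta$ to the others. $\Phi$ stays bounded as $\Delta\to\infty$. Hence so does $y(t)$.

For (P2) give cost 1 to the edges of the route and a cost larger than $rn$ to the others. Then $\Phi\le rn$. The constants in any parse tree sum to at least $\Phi(0)=0$. So a parse tree achieving $\Phi$ is as desired. □

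The *type* of a fragment consists of its root label, its hole label (or the fact that it has no hole), and its size. A fragment $F$ *fits* a set $H\subseteq E$ if some fragment with the same root and hole labels, and size at most $|F|$, has all its edges in $H$. This depends only on the type, so we also say the type fits $H$.

**Lemma 4.2** *A fragment $F$ with $|F|\ge2$ contains at most five fragments, each of size between 1 and $|F|/2$, that partition its variable leaves. If they all fit a set $H$ then so does $F$.*

**Proof:** Call a node heavy if its subtree has more than $|F|/2$ variable leaves. The heavy nodes form a path from the root. The lowest one, $x$, is a sum node. If $F$ has no hole, take the subtrees of the two children of $x$, and the part of $F$ above $x$ with $x$ as its hole.

If $F$ has a hole, let $x'$ be the lowest heavy ancestor of the hole. It is also a sum node. Take the part above $x'$ and the subtrees of the two children of $x'$. Only the subtree without the hole can be too large. If it is, split it into three at $x$ as before.

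Discard pieces of size 0 from the list. Replacing the listed pieces by fragments with the same root and hole labels gives a fragment with the root and hole labels of $F$. Sizes add, so the last assertion follows. □

### 4.2 The construction

Assume the circuit is $r$-faithful. Set

$$h=\lfloor\sqrt{\log r}\rfloor+9,\qquad K=2^h,\qquad m=\lfloor n/(3K)\rfloor,\qquad g=n/K^6,\qquad L=rn.$$

Until the proof of Theorem 4.6 assume $n\ge K^7$. Then $512\le K\le g\le m$ and $m\ge n/(4K)$. We only consider types of size between 1 and $L$. There are at most $R=2S^2L$ of them.

Let $\ell=Km$. Divide the *positions* $1,\dots,\ell$ into $K$ consecutive *segments* of $m$ positions. Make the following independent random choices.

* Choose a sequence of vertices $C_1,\dots,C_\ell,\ D_1,\dots,D_\ell,\ B_1,\dots,B_{K-1}$ in $U-\{t,\bar t\}$, uniformly among the sequences in which no two are equal or mates. This is possible since $2\ell+K\le n$.
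* In each segment $k$ choose a position $p_k$, its *gap*, uniformly among all positions of the segment but the first. Thus no two gaps are adjacent.

We write $C$ for the route $s,C_1,\dots,C_\ell,t$.

Suppose each position $p$ is assigned a set $Q_p$ of *candidates*, and let $Q_0=\{s\}$, $Q_{\ell+1}=\{t\}$. The *graph* of this assignment is the edge set

$$\{u\bar v:\ u\in Q_{p-1},\ v\in Q_p,\ 1\le p\le\ell+1\}.$$

For an interval of segments $J=[\alpha,\beta]$ let $N[J]$ be the graph of the following assignment.

* A position $p$ outside the segments of $J$ has the single candidate $C_p$.
* A position $p$ in a segment of $J$, other than the gap, has candidates $C_p$ and $D_p$.
* For $k\in J$ the gap $p_k$ has candidate $B_k$ if $k<\beta$, and candidate $\bar B_{k-1}$ if $k>\alpha$. It has no others.

So the pair of $B_k$ can fill gap $k$ in one direction, or gap $k+1$ in the other. There is one pair too few to fill every gap of $J$.

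**Lemma 4.3** *$N[J]$ contains no route to $t$.*

**Proof:** The gaps of $J$ divide the remaining positions among $0,\dots,\ell+1$ into nonempty runs. Number the runs $\alpha-1,\dots,\beta$ from left to right. Let $W_k$ consist of the candidates of run $k$ and their mates. For $\alpha\le k<\beta$, every edge of $N[J]$ at $B_k$ has its other end in $W_k$.

Consider the graph $N[J]\cup M$ with $t$ deleted, and the disjoint sets

$$W_{\alpha-1},\qquad W_k\cup\{B_k\}\quad(\alpha\le k<\beta),\qquad W_\beta-\{t\}.$$

Each has odd cardinality (the first contains $s$). Every edge leaving one of them goes to one of the vertices $\bar B_k$, $\alpha\le k<\beta$. There are $\beta-\alpha+2$ sets and only $\beta-\alpha$ such vertices. So $N[J]\cup M$ contains no $t$-matching. □

### 4.3 Doubling an interval

The *dyadic* intervals are $[1,K]$, its two halves, their halves, and so on down to single segments. For a dyadic $J\ne[1,K]$, let $J^+$ be the dyadic interval having $J$ as a half, and let $J^-$ be the other half. We show that a fragment fitting $N[J]$ is very likely to fit $N[J^+]$. Set

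$$\delta=12Kg/m.$$

**Lemma 4.4** *Let $P$ be the set of positions in at most $K/2$ segments. Let $\mathcal A\subseteq\{0,1\}^P$ be a fixed set of density at least $2^{-g}$. With probability at least $1-\delta$ over the gaps, some member of $\mathcal A$ equals 1 at every gap in $P$.*

**Proof:** Consider any subset of a Boolean cube with density at least $2^{-a}$. Call a coordinate biased if less than a quarter of the members have a 1 there. For a uniformly random member, a biased coordinate has entropy less than $5/6$. Subadditivity of entropy shows there are at most $6a$ biased coordinates.

Reveal the gaps one at a time. If the new gap is not biased for the current set, keep the members with a 1 there and delete that coordinate. This at worst halves the density. So the density stays at least $2^{-g-K}\ge2^{-2g}$. Each gap is therefore biased with probability at most $12g/(m-1)\le24g/m$. Sum over the at most $K/2$ gaps. □

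Give a fragment or type $F$ the *mass* $\mu(F)=\min\{1,|F|/g\}$.

**Lemma 4.5** *For each dyadic $J\ne[1,K]$ there is a random variable, the* view, *with these properties.*

*(i) The view determines $C$, and it determines $N[J']$ for every interval $J'$ disjoint from $J^-$.*

*(ii) Outside a set of views of total probability at most $R2^{-g}$, every type $F$ satisfies*

$$\Pr\bigl[\,F\text{ fits }N[J]\text{ but not }N[J^+]\ \bigm|\ \text{view}\,\bigr]\le\delta\,\mu(F).$$

**Proof:** For $k\in J^-$ define the *spare* of $k$ to be $\bar B_{k-1}$ if $J^-$ is the right half of $J^+$, and $B_k$ if it is the left half. The spare of $k$ is a candidate at $p_k$ in $N[J^+]$. Different segments have spares in different pairs.

For every $k\in J^-$ exchange the vertex $D_{p_k}$ with the spare of $k$. This turns $(C,D,B)$ into a sequence $(C,D',B')$. For fixed gaps the exchange is a bijection on the allowed sequences. So $(C,D',B')$ is uniform and independent of the gaps. The view consists of $(C,D',B')$ and the gaps outside $J^-$. Given the view, the gaps in $J^-$ are still independent and uniform.

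$(i)$: The graph $N[J']$ depends on $C$, on $D$ and the gaps within $J'$, and on those $B_k$ with $k,k+1\in J'$. The exchange alters $D$ only within $J^-$, and alters $B_k$ only if $k$ or $k+1$ is in $J^-$. This gives $(i)$. In particular the view determines $N[J]$.

$(ii)$: Let $P$ be the set of positions in $J^-$. For $\sigma\in\{0,1\}^P$ define $N^\sigma$ like $N[J]$, except that a position $p\in P$ with $\sigma_p=1$ has candidate $D'_p$ in place of $C_p$. Thus $N^0=N[J]$. For $p\in P$ the vertex $D'_p$ is the spare if $p$ is a gap, and is $D_p$ otherwise. Comparing candidates shows

$$\sigma\text{ equals 1 at every gap in }P\quad\Longrightarrow\quad N^\sigma\subseteq N[J^+].\tag{4}$$

For a type $F$ let $\mathcal A_F=\{\sigma:F\text{ fits }N^\sigma\}$. This set is determined by the view. Call the view exceptional if for some type $F$, the set $\mathcal A_F$ contains 0 and has density less than $2^{-g}$.

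Take any $\pi\in\{0,1\}^P$. Swapping $C_p$ with $D'_p$ wherever $\pi_p=1$ preserves the distribution of the view, and translates $\mathcal A_F$ by $\pi$. Averaging over $\pi$ shows that a given type makes the view exceptional with probability at most $2^{-g}$. So exceptional views have probability at most $R2^{-g}$.

Now fix a view that is not exceptional, and a type $F$ that fits $N[J]$.

*Case $|F|\ge g$:* The set $\mathcal A_F$ contains 0, so it has density at least $2^{-g}$. By Lemma 4.4 and (4), $F$ fails to fit $N[J^+]$ with probability at most $\delta$.

*Case $|F|<g$:* Fix a fragment witnessing that $F$ fits $N[J]$. An edge of $N[J]$ that is missing from $N[J^+]$ has an end in the pair of $C_p$ for some gap $p\in P$. The edges of the witness meet the pair of $C_p$ for at most $2|F|$ positions $p\in P$. Each is a gap with probability at most $1/(m-1)\le2/m$. So the failure probability is at most $4|F|/m\le\delta\mu(F)$. □

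### 4.4 Deriving the bound

**Theorem 4.6** *For all $r\ge1$, an $r$-faithful circuit has size at least $2^{\varepsilon n}/(6rn^2)$, where $\varepsilon=2^{-7\sqrt{\log r}-64}$. In particular this is a lower bound on $S(n,r)$.*

**Proof:** Note that $\varepsilon\le1/(2K^7)$. If $n<K^7$ the asserted bound is less than 1. So assume $n\ge K^7$.

For each possible route $C$ fix a parse tree $T$ as in (P2). Apply Lemma 4.2 repeatedly, starting from $T$ and stopping at size 1. This gives a tree of fragments, the *hierarchy*, that depends only on $C$. It has at most $2L$ members. Sizes at least halve along any downward path of the hierarchy. Hence the total mass on such a path is at most

$$\log(L/g)+3=\log r+6h+3\le h^2+6h+3\le K.\tag{5}$$

Say that a member of the hierarchy is *stuck on* a dyadic interval $I$ if it fits no graph $N[J]$ with $J\subseteq I$ dyadic. Let $X_I$ be the total mass of the members stuck on $I$. Let $x_i$ be the maximum of $\mathbf E[X_I]$ over the dyadic intervals of $2^i$ segments.

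**Claim 1** *$x_h\ge1$.*

By (P1) and Lemma 4.3, $T$ is stuck on $[1,K]$. The only route to $t$ within the edges of $C$ is $C$ itself. So (P1) gives $|T|\ge\ell+1\ge g$, and $\mu(T)=1$. ♢

**Claim 2** *$x_0\le16rK^2$.*

$N[\{k\}]$ contains every edge of $C$ except the two that meet the pair of $C_{p_k}$. So a member $F$ can be stuck on $\{k\}$ only if it has one of these edges. Given $C$, this has probability at most $4|F|/m$. Summing (5) over the variable leaves of $T$ gives $\sum_F\mu(F)|F|\le LK$. Hence $x_0\le4LK/m\le16rK^2$. ♢

**Claim 3** *For $1\le i\le h$ we have $x_i\le x_{i-1}/K+\eta$, where $\eta=4K^2LR\,2^{-g}$.*

Let $I$ be dyadic with $2^i$ segments. No member of size 1 is stuck on $I$. Indeed gaps are not adjacent, so its one edge is missing from at most one of the graphs $N[\{k\}]$.

Take a member $F$ stuck on $I$. It does not fit $N[I]$. By Lemma 4.2 there is a downward path from $F$ to a member of size 1, on which no member fits $N[I]$. Let $F'$ be the first member of this path that is not stuck on $I$. Let $F^*$ be its parent, so $F^*$ is stuck on $I$. Choose a maximal dyadic $J\subseteq I$ such that $F'$ fits $N[J]$. Then $J\ne I$, and $F'$ does not fit $N[J^+]$. The interval $J^-$ lies in one half of $I$. Let $I_J$ be the other half. Clearly $F^*$ is stuck on $I_J$.

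For each dyadic $J\subsetneq I$, let $Y_J$ count the parent–child pairs $(F^*,F')$ of the hierarchy such that

$$F^*\text{ is stuck on }I_J,\qquad F'\text{ fits }N[J]\text{ but not }N[J^+].$$

We have shown that every member stuck on $I$ lies on the path from $T$ to the parent $F^*$ of such a pair. So (5) gives $X_I\le K\sum_JY_J$.

Fix $J$ and condition on its view. Since $I_J$ is disjoint from $J^-$, Lemma 4.5$(i)$ shows that the view determines the hierarchy and the members stuck on $I_J$. Each member has at most five children, none of larger mass. So Lemma 4.5$(ii)$ bounds the conditional expectation of $Y_J$ by $5\delta X_{I_J}$, apart from views of total probability at most $R2^{-g}$. For those views use $Y_J\le2L$. Thus

$$\mathbf E[Y_J]\le5\delta x_{i-1}+2LR\,2^{-g}.$$

There are fewer than $2K$ choices for $J$. So $\mathbf E[X_I]\le10K^2\delta\,x_{i-1}+\eta$. Finally

$$10K^2\delta=120K^3g/m\le480/K^2\le1/K.\qquad♢$$

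The three claims give

$$1\le x_h\le16rK^{2-h}+2\eta.$$

Since $h>\sqrt{\log r}+8$ we have $\log r\le h^2-2h-5$. So the first term on the right is at most $1/2$, and $\eta\ge1/4$. Substituting $R=2S^2L$ gives $32K^2L^2S^2\ge2^g$. Using $K\le n$, $L=rn$ and $g/2\ge\varepsilon n$, we get $S\ge2^{\varepsilon n}/(6rn^2)$. The assertion about $S(n,r)$ follows from Lemma 4.1. □

### 4.5 Consequences

We begin with the two ends of the tradeoff.

**Corollary 4.7** *(i) For every constant $r\ge1$, $S(n,r)=2^{\Theta(n)}$.*

*(ii) Fix $0<\gamma<1$. For large $n$, no circuit of size at most $2^{n^{1-\gamma}}$ approximates $y(t)$ within $n^{(\gamma^2/50)\log n}$.*

**Proof:** Part $(i)$ follows from Theorem 4.6 and Corollary 3.3. For the factor $r$ of part $(ii)$ we have $7\sqrt{\log r}\le0.99\gamma\log n$. So Theorem 4.6 gives $\log S(n,r)\ge2^{-64}n^{1-0.99\gamma}-O(\log^2n)$. □

Next we turn to the outermost blossom. The following result should be compared with Theorem 2.1.

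**Corollary 4.8** *A circuit of polynomial size approximates $\kappa_{\rm last}=-z(V)$ within $n^{\log n+O(1)}$. For fixed $0<\gamma<1$ and large $n$, no circuit of size at most $2^{n^{1-\gamma}}$ approximates it within $\frac12n^{(\gamma^2/50)\log n}$.*

**Proof:** Let $y^*=\max_vy(v)$. Every edge at $v$ has $\kappa\ge y(v)$, so (1) gives $\kappa_{\rm last}\ge y^*$. The cheapest even alternating paths from $s$ connect $V$, and their edges have $\kappa\le3y^*$. So $\kappa_{\rm last}\le3y^*$. Thus $3\sum_{v\in U}y(v)$ approximates $\kappa_{\rm last}$ within $6n$, and Corollary 3.3 gives the first assertion.

For the second, take a circuit approximating $\kappa_{\rm last}$ within $r$ and substitute cost 0 for every edge at $t$. This does not change $y(t)$, since routes to $t$ use no such edge. If $v\ne t$ and $vv'\in M_t$, replacing $vv'$ by $tv'$ shows $y(v)\le y(t)$. So every edge at $t$ has $\kappa$ between $y(t)$ and $2y(t)$. By (1) the same holds for $\kappa_{\rm last}$. The circuit now approximates $y(t)$ within $2r$. Apply Corollary 4.7$(ii)$. □

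Finally let ${\rm AUG}_n$ be the monotone Boolean function indicating whether a set $H\subseteq E$ contains a route to $t$. Parse trees of monotone Boolean circuits are defined by treating $\vee$ as $\min$ and $\wedge$ as $+$. Such a circuit is *read-$r$* [11] if every minimal true set is the edge set of a parse tree that uses each variable at most $r$ times.

**Corollary 4.9** *${\rm AUG}_n$ has monotone circuits of polynomial size. Every read-$r$ monotone circuit for it obeys the bound of Theorem 4.6.*

**Proof:** Take the polynomial circuit of Corollary 3.3. Replace $\min$, $+$ and the constant 0 by $\vee$, $\wedge$ and *true*. By Lemma 4.1 the result computes ${\rm AUG}_n$. The minimal true sets of ${\rm AUG}_n$ are the edge sets of the routes to $t$, and each has at most $n$ edges. So any read-$r$ circuit for it is $r$-faithful. □

## 5 Conclusions

Three questions remain open.

1. The best factor for polynomial size is $n^{\Theta(\log n)}$. What is the constant in the exponent? Our bounds place it between $1/50$ and $1$.

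2. The lower bound uses the complete graph, so that any vertex can occupy any position. Do the duals still need size $2^{\Omega(n)}$ on some family of graphs of bounded degree?

3. Hertrich and Stargalla [8] study circuits that can also multiply by positive constants. The size of a parse tree is then no longer bounded by its cost, so Lemma 4.1 does not apply. Does the same tradeoff hold for these circuits?
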